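\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,algorithm,algcompatible}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nr}[1]{\Vert #1\Vert}

\begin{document}
\begin{frontmatter}

\title{Anderson Accelerated Feasibility Iterations with a Dimension-Free Order of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper presents an Anderson-type update for the inner iterations of Feasible Sequential Linear Programming (FSLP) whose order of convergence does not deteriorate with the size of the problem. The existing theorem for AA($d$)-FSLP gives linear convergence, assuming strong regularity and bounded mixing weights. The new update needs only the error bound on which the outer iterations already rely. With one linear program and one constraint evaluation per iteration, its order is at least the positive root of $\tau^{d+1}=\tau^d+1$, where the memory $d$ is the largest number of nonlinear variables in a single constraint. Under strong regularity, the limit is that of FSLP, and the best possible order is characterized for every sparsity pattern. Up to absolute constant factors, its logarithm is $\log(\eta+1)/\eta$, where $\eta$ is the largest number such that $\eta$ constraints have at least $\eta$ nonlinear variables each. For the multiple shooting pattern of a SCARA robot, the update is exactly optimal, with order $1.232$ for every horizon of at least two intervals.
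\end{abstract}

\end{frontmatter}

\section{Introduction}

Real-time optimization benefits from solvers that can be interrupted at a feasible point. Zero-order iterations, which go back to \cite{Bock2007}, restore feasibility from constraint values and one fixed Jacobian. They form the inner loop of the Feasible Sequential Linear Programming (FSLP) algorithm of \cite{Kiessling2022a}, an instance of the framework of \cite{Wright2004}. \cite{Kiessling2022b} added Anderson Acceleration \citep{Anderson1965} with memory $d$, denoted by AA($d$), and proved linear convergence of the resulting inner iterations.

That theorem has three limitations. It requires strong regularity, which excludes redundant equations and linear programs (LPs) with several solutions. It assumes that the mixing weights stay bounded. Finally, its rate is no better than that of the unaccelerated iteration. Superlinear variants of AA exist \citep{Chupin2021}, but their memory may grow to the number of variables. Likewise, the order of the classical sequential secant method tends to one as this number grows \citep{Ortega1970,Jankowska1979}. In optimal control, such guarantees fade with the horizon length.

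In this paper, we give each constraint its own weights and slightly displace the points at which the constraints are evaluated. Both assumptions can then be replaced by an error bound, and linear convergence improves to an order that depends only on the number of variables per constraint (Theorem~\ref{th:main}). We also determine which sparsity patterns permit an order independent of the dimension (Theorem~\ref{th:pattern}). They include patterns with completely dense rows, whose Jacobians cannot be recovered from a few evaluations.

Section~\ref{sec:fslp} recalls FSLP and the known theorem. Section~\ref{sec:aa} introduces and analyzes the new update. Section~\ref{sec:pattern} treats arbitrary sparsity patterns. Section~\ref{sec:example} shows that the original update cannot achieve these rates and applies the results to a SCARA robot. Section~\ref{sec:conclusion} concludes.

\section{Feasible Sequential Linear Programming}
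\label{sec:fslp}
We first fix the problem class and then describe the inner iterations and their assumptions.

\subsection{Notation \& Problem Formulation}
We consider the nonlinear program
\begin{equation}
\label{eq:nlp}
\min_{w\in\R^{n_w}} c^\top w\quad\mathrm{s.t.}\quad F(w)=0,\quad Aw+b\le0,
\end{equation}
where $F(w):=Cw+g(P_yw)$, the function $g\colon\R^{n_y}\to\R^{n_g}$ is twice continuously differentiable, and $P_y$ selects the nonlinear variables $y$ from $w$. The feasible set is $\F$. Subscripts count iterations, superscripts denote entries or rows, and $\mathbf e_i$ is a unit vector. Throughout, $\nr{\cdot}$ is the \emph{maximum norm} or its induced matrix norm. Arithmetic is exact.

The entry $g^i$ depends only on the variables in a known index set $I_i$, and $w^{I_i}$ is the corresponding subvector of $w$. Linear constraints have $I_i=\emptyset$. The list of nonempty sets $I_i$ is the \emph{pattern}, and $\nu:=\max_i|I_i|\ge1$.

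For $d\ge1$, define
\begin{equation}
\label{eq:p}
p_l(d)=1\ \ (l\le0),\qquad p_{l+1}(d)=p_l(d)+p_{l-d}(d)\ \ (l\ge0),
\end{equation}
and let $\tau_d>1$ solve $\tau^{d+1}=\tau^d+1$. Induction gives $\tau_d^{\,l}\le p_l(d)\le\tau_d^{\,l+d}$ for $l\ge-d$. If $w_l$ is the approximation of a point $\tilde w$ available after $l-1$ evaluations of $g$, we speak of \emph{order at least $\tau$} when $\limsup_l\nr{w_l-\tilde w}^{1/\tau^l}<1$. Orders are thus R-orders per evaluation.

\subsection{Inner Iterations}
Fix an outer iterate $\hat w\in\F$ and a trust-region radius $\Delta\le1/2$. With $E:=F'(\hat w)$, let
\begin{align*}
\delta(w)&:=F(w)-E(w-\hat w),\\
W&:=\{w\mid Aw+b\le0,\ \nr{P_y(w-\hat w)}\le\Delta\}.
\end{align*}
The entry $\delta^i$ depends only on $w^{I_i}$. Let $L>0$ be a Lipschitz constant of $g'$ on the unit ball around $P_y\hat w$. For $a=\nr{P_y(w-\hat w)}\le1$, we have
\begin{equation}
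\label{eq:delta}
\nr{\delta(w)}\le La^2/2,\qquad\nr{\delta'(w)}\le La.
\end{equation}
FSLP is based on the parametric LP
\begin{equation}
\label{eq:plp}
\min_{w\in W}c^\top w\quad\mathrm{s.t.}\quad q+E(w-\hat w)=0.
\end{equation}
The outer step $\bar w$ solves \eqref{eq:plp} for $q=0$. The inner iterations must find $\tilde w\in\F$ with a small \emph{projection ratio} $\nr{\tilde w-\bar w}/\nr{\bar w-\hat w}$. Their existing analysis rests on the following condition \citep[Assumption~3]{Kiessling2022a}.

\begin{assumption}[Strong regularity]
\label{as:sr}
There are $L_1,L_2,\bar\Delta>0$ such that, for every $\Delta\le\bar\Delta$, problem \eqref{eq:plp} has a unique solution $S(q)$ for $\nr q\le L_2\Delta$, and $S$ is $L_1$-Lipschitz on this ball.
\end{assumption}

Let Assumption~\ref{as:sr} hold and suppose that
\begin{equation}
\label{eq:small}
\Delta\le\bar\Delta,\qquad 2L\Delta\le L_2,\qquad 4L_1L\Delta\le1.
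\end{equation}
By \eqref{eq:delta}, $\Phi:=S\circ\delta$ maps $X:=\{w\mid\nr{P_y(w-\hat w)}\le2\Delta\}$ into $W\subset X$ with Lipschitz constant at most $1/2$. Its unique fixed point $w^*$ lies in $\F\cap W$. FSLP iterates $\Phi$. AA($d$)-FSLP starts from $w_0=\hat w$, $w_1=\bar w$, forms an affine combination of the last $d+1$ values of $\Phi$, and clips it to the box of radius $\Delta$ around $\hat w$.

\begin{theorem}[\citealp{Kiessling2022b}]
\label{th:old}
If Assumption~\ref{as:sr} holds and the least-squares weights of AA($d$) are bounded by $D$, then there is $L'>0$ such that, for small $\Delta$,
\[
\nr{w_{l+1}-w^*}_2\le L'\Delta\max\{2D,1+D\}\sum_{j=l-d}^l\nr{w_j-w^*}_2 .
\]
\end{theorem}

This recursion guarantees one further power of $\Delta$ every $d+1$ iterations. Our main result also holds under the following alternative to Assumption~\ref{as:sr}.

\begin{assumption}[Error bound]
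\label{as:eb}
There are $\zeta,\bar\Delta>0$ such that $\operatorname{dist}(w,\F)\le\zeta\nr{F(w)}$ whenever $Aw+b\le0$ and $\nr{w-\hat w}\le\bar\Delta$.
\end{assumption}

Feasibility of \eqref{eq:plp} for all small $q$ implies Robinson's constraint qualification, which implies this error bound \citep{Robinson1976}. Hence Assumption~\ref{as:sr} implies Assumption~\ref{as:eb}. The converse fails, for example if an equation is duplicated. Moreover, the convergence theory of the outer iterations already requires the error bound \citep[Assumption~2]{Kiessling2022a}. We use it together with a bound $\nr{\bar w-\hat w}\le\xi\Delta$, $\xi\ge1$, which concerns only the variables without a trust region. Both earlier FSLP papers use such a bound, and $\xi=1$ in the proof of Theorem~\ref{th:old}.

\section{Anderson Acceleration with Displaced Evaluations}
\label{sec:aa}
This section contains the new update and its convergence theorem.

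Let $d\ge\nu$. Choose \emph{seed vectors} $s_1,\dots,s_d\in\R^{n_w}$ with $\nr{s_j}\le1$ such that each matrix $(s_1^{I_i}\cdots s_d^{I_i})$, $I_i\ne\emptyset$, has full row rank. The Vandermonde choice $s_j^k=(k/n_w)^{j-1}$ always works. Let $\sigma>0$ be the smallest singular value of these matrices, and put $K:=d/\sigma\ge1$. If the variables can be split into $d$ groups, each meeting every $I_i$ at most once, the indicator vectors of the groups give $K=d$. The seeds are repeated periodically, $s_{l+d}=s_l$.

Put $\rho_0:=\nr{P_y(\bar w-\hat w)}\le\Delta$. We assume $\rho_0>0$, since otherwise $\bar w$ is feasible. For a parameter $\Lambda$, define
\begin{equation}
\label{eq:rho}
\rho_l:=\rho_0\ \ (l<0),\qquad\rho_{l+1}:=\Lambda^3\rho_l\rho_{l-d}\ \ (l\ge0).
\end{equation}
Then $\Lambda^3\rho_l=(\Lambda^3\rho_0)^{p_l(d)}$. In iteration $l$, the constraints are evaluated only at the displaced point $z_l:=w_l+\rho_ls_l$. Constraint $i$ is modeled by an affine combination of its last $d+1$ values,
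\begin{equation}
\label{eq:model}
\begin{split}
M_l^i(w):={}&E^i(w-\hat w)+\delta^i(z_l)\\
&+\sum_{j=l-d}^{l-1}\gamma^j\big(\delta^i(z_j)-\delta^i(z_l)\big).
\end{split}
\end{equation}
The sum is omitted if $l\le d$ or $I_i=\emptyset$. Otherwise, $\gamma=\gamma_{l,i}(w)$ solves
\begin{equation}
\label{eq:gamma}
\begin{split}
\min_\gamma\ &\textstyle\sum_j(\rho_j\gamma^j)^2\\
\mathrm{s.t.}\ &\textstyle\sum_j\gamma^j(z_j-z_l)^{I_i}=(w-z_l)^{I_i}.
\end{split}
\end{equation}
These weights are affine in $w$, so the following problem is an LP:
\begin{equation}
\label{eq:lp}
\begin{split}
\min_{w\in W}\ c^\top w\quad\mathrm{s.t.}\quad&\nr{M_l(w)}\le\rho_{l+1}/\Lambda^2,\\
&\nr{w-w_l}\le\rho_l/\Lambda.
\end{split}
\end{equation}
Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[htbp]
\caption{Displaced AA($d$)-Inner Iterations}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\hat w\in\F$, $E$, $\bar w$, $\Delta$, $\Lambda$, seeds $s_1,\dots,s_d$
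\STATE $w_1\leftarrow\bar w$
\FOR{$l=1,2,\ldots$}
\STATE Evaluate the constraints at $z_l=w_l+\rho_ls_l$
\STATE Form $M_l$ from \eqref{eq:model} and \eqref{eq:gamma}
\STATE $w_{l+1}\leftarrow$ any solution of \eqref{eq:lp}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fitting weights to differences of points is the type-I form of AA \citep{Fang2009}. The closest method to ours is the hypersecant method of \cite{Carlsson2009}, which also interpolates row by row, but needs the steps to be sufficiently independent. Enforcing independence is an old idea \citep{Gragg1976}. The seeds come from sparse finite differences \citep{Curtis1974,Newsam1983}, and \cite{Li1989} cycles through them at the price of a second evaluation per iteration. Bounding the step and the model residual in one LP follows the LP-Newton method of \cite{Facchinei2014}, which uses exact Jacobians.

For standard AA, \cite{Toth2015} prove linear convergence with bounded weights. \cite{Evans2020} quantify the gain of a step, and \cite{Frey2026} apply this to SQP-type methods. \cite{Lerman2026} determine when a fixed memory improves the linear factor. \cite{Quartz2026} show that AA with $d\ge2$ can diverge for arbitrarily strong contractions. For Algorithm~\ref{alg:main}, the bound on the weights is part of the first lemma.

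\begin{lemma}[Model accuracy]
\label{lem:model}
Let $\Lambda\ge\max\{8K,10LK\}$ and $\Delta\le\Lambda^{-4}$, and suppose that $w_1,\dots,w_l$ have been computed. Then $M_l$ is well defined. If $\nr{w-w_l}\le\rho_l/\Lambda$, all weights satisfy $\nr{\gamma_{l,i}(w)}_1\le1/2$, and
\[
\nr{F(w)-M_l(w)}\le\rho_{l+1}/\Lambda^2 .
\]
\end{lemma}
\begin{proof}
Since $\Lambda^3\rho_0\le1/\Lambda$, \eqref{eq:rho} gives $\rho_{j+1}\le\rho_j/\Lambda$ for $j\ge0$. Summing the step bounds in \eqref{eq:lp} yields
\begin{equation}
\label{eq:cauchy}
\nr{w_l-w_j}\le2\rho_j/\Lambda\qquad(1\le j\le l).
\end{equation}
Thus the $y$-parts of $w,z_1,\dots,z_l$ lie within $2\rho_0$ of $P_y\hat w$. Also $\nr{w-z_l}\le2\rho_l$. For $l\le d$, \eqref{eq:delta} therefore bounds the model error by $4L\rho_0\rho_l\le\Lambda\rho_l\rho_{l-d}=\rho_{l+1}/\Lambda^2$.

Let $l>d$ and $I_i\neq\emptyset$. For $l-d\le j<l$, \eqref{eq:cauchy} gives
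\begin{equation}
\label{eq:position}
\nr{(z_j-z_l)/\rho_j-s_j}\le3/\Lambda .
\end{equation}
The matrix with columns $(z_j-z_l)^{I_i}/\rho_j$ has $d$ columns and at most $d$ rows. By \eqref{eq:position}, its spectral distance from a column permutation of the seed matrix is at most $3d/\Lambda\le\sigma/2$. It consequently has full row rank and smallest singular value at least $\sigma/2$. Hence \eqref{eq:gamma} is solvable, and
\[
\sum_j\rho_j|\gamma^j|\le\sqrt d\,\frac2\sigma\,\sqrt d\,\nr{w-z_l}\le4K\rho_l .
\]
In particular, $\nr\gamma_1\le4K\rho_l/\rho_{l-1}\le1/2$.

Now expand $\delta^i(w)$ and all $\delta^i(z_j)$ around $z_l$. The gradient of $\delta^i$ is supported in $I_i$, so the constraint in \eqref{eq:gamma} cancels the linear terms. As $\nr{z_j-z_l}\le2\rho_j$ by \eqref{eq:position},
\begin{align*}
|F^i(w)-M_l^i(w)|&\le2L\rho_l^2+2L\sum_j|\gamma^j|\rho_j^2\\
&\le10LK\rho_l\rho_{l-d}\le\rho_{l+1}/\Lambda^2 .
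\end{align*}
Rows with $I_i=\emptyset$ are modeled exactly.
\end{proof}

To show that \eqref{eq:lp} is solvable, we need feasible points inside the trust region. The next two lemmas provide them under the two assumptions.

\begin{lemma}[Error bound in the trust region]
\label{lem:eb}
Let Assumption~\ref{as:eb} hold, with $\xi\ge1$, $2\xi\Delta\le\bar\Delta$ and $L\zeta\Delta\le1$. If $w\in W$ and $\nr{w-\hat w}\le2\xi\Delta$, there is $v\in\F\cap W$ with $\nr{v-w}\le6\xi\zeta\nr{F(w)}$.
\end{lemma}
\begin{proof}
Put $t:=2\zeta\nr{F(w)}/\Delta$. If $t\ge1$, take $v=\hat w$. Otherwise, $w':=(1-t)w+t\hat w$ satisfies the linear inequalities. Since $F(\hat w)=0$, the error estimate for linear interpolation gives
\[
\nr{F(w')}\le\nr{F(w)}+tL\Delta^2/2\le2\nr{F(w)}.
\]
So there is $v\in\F$ with $\nr{v-w'}\le t\Delta$. It satisfies $\nr{P_y(v-\hat w)}\le(1-t)\Delta+t\Delta=\Delta$ and $\nr{v-w}\le(2\xi+1)t\Delta\le6\xi\zeta\nr{F(w)}$.
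\end{proof}

Every tangent cone of $W$ is defined by a subset of the rows of $A$, $P_y$ and $-P_y$. For each of the finitely many cones $\mathcal T$ of this form, let
\[
\beta_{\mathcal T}:=\min\{\nr{Ee}\mid e\in\mathcal T,\ c^\top e\le0,\ \nr e=1\},
\]
with $\min\emptyset=\infty$. Let $\beta$ be the minimum of $1$ and all positive $\beta_{\mathcal T}$. It depends only on $c,E,A,P_y$.

\begin{lemma}[Sharpness of the fixed point]
\label{lem:sharp}
Let Assumption~\ref{as:sr} and \eqref{eq:small} hold, and let $2L\Delta\le\beta$. If $w\in W$ and $c^\top w\le c^\top w^*$, then $\nr{w-w^*}\le2\nr{F(w)}/\beta$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the tangent cone of $W$ at $w^*$. If $\beta_{\mathcal T}=0$, a short step from $w^*$ along a minimizing $e$ gives a second solution of \eqref{eq:plp} for $q=\delta(w^*)$. Hence $\beta_{\mathcal T}\ge\beta$. Since $w-w^*\in\mathcal T$ and $F(w)=E(w-w^*)+\delta(w)-\delta(w^*)$, we obtain $\nr{F(w)}\ge(\beta-L\Delta)\nr{w-w^*}$.
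\end{proof}

\begin{theorem}[Convergence of displaced AA($d$)]
\label{th:main}
Let $d\ge\nu$, $\Lambda\ge\max\{8K,10LK\}$ and $\Delta\le\Lambda^{-4}$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] Assumption~\ref{as:eb}, with $\nr{\bar w-\hat w}\le\xi\Delta$, $\xi\ge1$, and $\Lambda\ge\max\{12\xi\zeta,\,2\xi/\bar\Delta\}$;
\item[(b)] Assumption~\ref{as:sr}, with $\Lambda\ge\max\{2L_1,\,1/L_2,\,1/\bar\Delta,\,4/\beta\}$.
\end{itemize}
Then every LP in Algorithm~\ref{alg:main} is solvable, and the iterates converge to a point $\tilde w\in\F\cap W$. For all $l\ge1$,
\begin{equation}
\label{eq:main}
\max\{\nr{w_l-\tilde w},\nr{F(w_l)}\}\le\rho_l\le\Delta(\Lambda^3\Delta)^{p_l(d)-1}.
\end{equation}
In particular, the order is at least $\tau_d$. The projection ratio of $\tilde w$ and of every $w_l$ is at most $2\Lambda^2\rho_0\le1/32$. In case (b), $\tilde w=w^*$.
\end{theorem}
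\begin{proof}
The bounds on $\Lambda$ and $\Delta$ imply the conditions on $\Delta$ in Lemma~\ref{lem:eb} in case (a), and those in Lemma~\ref{lem:sharp} in case (b). We show by induction that $w_l\in W$ exists and that
\begin{equation}
\label{eq:ind}
\nr{F(w_l)}\le2\rho_l/\Lambda^2,\qquad\nr{v_l-w_l}\le\rho_l/\Lambda
\end{equation}
for some $v_l\in\F\cap W$, where $v_l=w^*$ in case (b).

In case (a), the first inequality always implies the second. Indeed, \eqref{eq:cauchy} gives $\nr{w_l-\hat w}\le2\xi\Delta$, so Lemma~\ref{lem:eb} provides $v_l$ at distance at most $12\xi\zeta\rho_l/\Lambda^2$.

For $l=1$, we have $\nr{F(\bar w)}=\nr{\delta(\bar w)}\le L\rho_0^2/2\le2\rho_1/\Lambda^2$. In case (b), put $a:=\nr{P_y(w^*-\hat w)}\le\Delta$. Then
\[
\nr{\bar w-w^*}=\nr{S(0)-S(\delta(w^*))}\le L_1La^2/2\le a/2 .
\]
Thus $a\le2\rho_0$, and $\nr{\bar w-w^*}\le2L_1L\rho_0^2\le\rho_1/\Lambda$.

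Let \eqref{eq:ind} hold for $l$. Since $F(v_l)=0$, Lemma~\ref{lem:model} shows that $v_l$ is feasible for \eqref{eq:lp}. The feasible set is compact, so $w_{l+1}$ exists. Applying Lemma~\ref{lem:model} to $w_{l+1}$ gives $\nr{F(w_{l+1})}\le2\rho_{l+1}/\Lambda^2$. In case (b), optimality gives $c^\top w_{l+1}\le c^\top w^*$, and Lemma~\ref{lem:sharp} yields
\[
\nr{w_{l+1}-w^*}\le4\rho_{l+1}/(\beta\Lambda^2)\le\rho_{l+1}/\Lambda .
\]
This completes the induction.

By \eqref{eq:cauchy}, the iterates have a limit with $\nr{w_l-\tilde w}\le2\rho_l/\Lambda$. By \eqref{eq:ind}, it lies in $\F\cap W$ and equals $w^*$ in case (b). Together with $\rho_l=\rho_0(\Lambda^3\rho_0)^{p_l(d)-1}$, this proves \eqref{eq:main}. Finally, $\nr{w_l-\bar w}\le2\rho_1/\Lambda=2\Lambda^2\rho_0^2$ and $\nr{\bar w-\hat w}\ge\rho_0$, which bounds the projection ratio.
\end{proof}

\begin{remark}
The exponent of $\Delta$ grows exponentially in $l$, whereas it grows linearly in Theorem~\ref{th:old}. A feasibility tolerance $\varepsilon<1/8$ is met after at most $\log(\log_8(1/\varepsilon))/\log\tau_d$ evaluations, and $\rho_l\le\varepsilon$ is a valid stopping test. In case (a), the dimensions enter neither this count nor the admissible radius, other than through $K,L,\zeta,\xi,\bar\Delta$. These constants need not be known, since $\Lambda=\log(1/\Delta)$ is admissible for all small $\Delta$.
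\end{remark}

\begin{remark}
If only a memory below $\nu$ is available, omit the sum in \eqref{eq:model} and replace $\rho_{l-d}$ by $\rho_0$. Only the case $l\le d$ of Lemma~\ref{lem:model} is then needed. The same proof, with $K=1$, gives the error bound $\Delta(\Lambda^3\Delta)^l$ under either assumption.
\end{remark}

\section{Arbitrary Sparsity Patterns}
\label{sec:pattern}
A single dense constraint makes $\nu$ as large as $n_y$. This section shows that the attainable order is governed by a smaller quantity. Assumption~\ref{as:sr} holds throughout.

\begin{definition}[Index and optimal order]
The \textbf{index} $\eta$ of a pattern is the largest integer such that at least $\eta$ of the sets $I_i$ have at least $\eta$ elements. The \textbf{optimal order} $\tau^*$ is the supremum of all $\tau$ for which some deterministic method converges to $w^*$ with order at least $\tau$ on every problem with this pattern, whenever $\Delta$ is small.
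\end{definition}

Here, small means below a threshold that depends only on the method, the pattern and $c,E,A,P_y,L,L_1,L_2,\bar\Delta$. A method may use these data, as well as $b,C,\hat w,\Delta$, and unlimited memory and computation. It obtains further information on $g$ only from evaluations, at arbitrary points.

\subsection{Dense Constraints}
Let $\mathcal D$ be a set of $r$ constraints such that $|I_i|\le d$ for all $i\notin\mathcal D$, and choose seeds for the rows outside $\mathcal D$. Algorithm~\ref{alg:dense} measures the dense rows along $r$ directions only. The remaining Jacobian error does not vanish, but its effect is nilpotent. The construction combines block elimination for coupled systems \citep{Chan1985} with Shamanskii's reuse of a difference Jacobian, see \cite{Brent1973}.

By Assumption~\ref{as:sr}, $E$ has full row rank and $v=\Phi(w)$ is a vertex of its LP. Hence there are $n_w-n_g$ inequalities of $W$, active at $v$, whose rows $A_v$ complete $E$ to a nonsingular matrix. Define $Z$ by
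\begin{equation}
\label{eq:Z}
EZ=I,\qquad A_vZ=0 .
\end{equation}
The range of $Z$ is the kernel of $A_v$. All possible matrices $Z$ belong to a finite set determined by $E,A,P_y$.

\begin{algorithm}[htbp]
\caption{Inner Iterations with Dense Constraints}
\label{alg:dense}
\begin{algorithmic}[1]
\REQUIRE $\hat w\in\F$, $E$, $\Delta$, $\mathcal D$, seeds, an integer $m\ge1$
\STATE $w\leftarrow\hat w$
\LOOP
\STATE $v\leftarrow\Phi(w)$, $\epsilon\leftarrow\nr{F(v)}$; if $\epsilon=0$, return $v$
\STATE For $i\in\mathcal D$, set $B^i=0$. For $i\notin\mathcal D$, fit a row $B^i$ supported in $I_i$ by least squares to the $d$ equations $B^is_j=(\delta^i(v+\epsilon s_j)-\delta^i(v))/\epsilon$
\STATE $Y\leftarrow Z(I+BZ)^{-1}$ with $Z$ from \eqref{eq:Z}
\STATE Let $T$ be the identity matrix with each column $i\in\mathcal D$ replaced by $(F(v+\epsilon Y\mathbf e_i)-F(v))/\epsilon$
\STATE $z_0\leftarrow v$; $z_{j+1}\leftarrow z_j-YT^{-1}F(z_j)$ for $0\le j<2m$
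\STATE $w\leftarrow$ a minimizer of $\nr{\Phi(z)-z}$ over $z\in\{v,z_{2m}\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence with dense constraints]
\label{th:dense}
For small $\Delta$, Algorithm~\ref{alg:dense} is well defined. It either returns $w^*$ or converges to $w^*$ with order at least $(m+1)^{1/(d+r+2m+1)}$.
\end{theorem}
\begin{proof}
One cycle uses $1+d+r+2m$ evaluations. The $O$-constants below depend only on $E,A,P_y,L,m$, the pattern and the seeds. Let $w\in X$. By \eqref{eq:plp}, $F(v)=\delta(v)-\delta(w)$, so $\epsilon=O(\Delta^2)$. If $\epsilon=0$, then $\Phi(v)=v$ and $v=w^*$. Assume $\epsilon>0$.

The rows of $\delta'(v)-B$ outside $\mathcal D$ are $O(\epsilon)$, by Taylor's theorem and the rank condition on the seeds. Hence $B=O(\Delta)$, the matrix $Y$ exists and is $O(1)$, and $(E+B)Y=I$. Put $R:=(\delta'(v)-B)Y$, and let $\Pi$ be the coordinate projector onto $\mathcal D$. Then $R=O(\Delta)$ and
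\begin{gather*}
F'(v)Y=I+R,\qquad R=\Pi R+O(\epsilon),\\
T=I+R\Pi+O(\epsilon).
\end{gather*}
Thus $T^{-1}$ and $H:=YT^{-1}$ exist and are $O(1)$. The matrix $Q:=-\Pi R(I-\Pi)$ satisfies $Q\Pi=0$ and $Q^2=0$. Moreover, $T-F'(v)Y=Q+O(\epsilon)$ and $QT=Q+O(\epsilon)$. Therefore
\[
I-F'(v)H=(T-F'(v)Y)T^{-1}=Q+O(\epsilon).
\]
Suppose that $\nr{F(z_k)}\le2^{-k}\epsilon$ for $k\le j$. Then $z_0,\dots,z_{j+1}$ lie within $2\nr H\epsilon$ of $v$, and hence in $X$. Integrating $F'$ between $z_j$ and $z_{j+1}$ gives
\[
F(z_{j+1})=(Q+O(\epsilon))F(z_j).
\]
This matrix is $O(\Delta)$, so the supposition holds for all $j\le2m$ by induction. Since $Q^2=0$, the product of two such matrices is $O(\epsilon)$. We conclude that
\begin{equation}
\label{eq:cycle}
\nr{F(z_{2m})}=O(\epsilon^{m+1}).
\end{equation}

On $X$, the residual $\nr{\Phi(z)-z}$ lies between $\frac12\nr{z-w^*}$ and $\frac32\nr{z-w^*}$. Each cycle at least halves it, because $v$ is a candidate in the last step. So $w$ and $v$ tend to $w^*$. In all sufficiently late cycles, every inequality active at $v$ is therefore active at $w^*$. Then $e:=z_{2m}-w^*$ satisfies $A_ve=0$, so $e=ZEe$ and
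\[
\nr{F(z_{2m})}\ge\nr{Ee}-2L\Delta\nr e\ge\nr e/(2\nr Z).
\]
Also $\epsilon\le2L\Delta\nr{v-w}=O(\nr{w-w^*})$. By \eqref{eq:cycle} and the selection rule, the next iterate $w_+$ satisfies $\nr{w_+-w^*}=O(\nr{w-w^*}^{m+1})$, which gives the stated order.
\end{proof}

\subsection{A Lower Bound for Every Pattern}
We use an adversary argument in the tradition of \cite{BWW1973}. Recent results of this kind bound the order of methods without memory \citep{Colbrook2026,Castro2026}, and the number $\tau_n$ is familiar from the secant method in $n$ variables \citep{Jankowska1979}. Here, the argument must cover an arbitrary pattern. This lets a method probe different constraints at unrelated points within one evaluation.

\begin{lemma}[Lower bound]
\label{lem:lower}
For every pattern, there are data $c,C,A,P_y$ and constants $L,L_1,L_2,\bar\Delta,\kappa>0$ with the following property. For every deterministic method and all small $\Delta$, there are $b$ and a function $g$ with this pattern such that, at $\hat w=0$, we have $E=C$, Assumption~\ref{as:sr} holds, and
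\[
\nr{w_l-w^*}\ge(\kappa\Delta)^{p_l(\eta)}\qquad\text{for all }l\ge1 .
\]
\end{lemma}
\begin{proof}
\emph{The problem.} Number the constraints so that $|I_i|\ge\eta$ for $i\le\eta$. Let $V\in\R^{n_y\times\eta}$ be the matrix $(k^{j-1})_{k,j}$, scaled so that its rows have Euclidean norm at most one. For $i\le\eta$, the rows indexed by $I_i$ form a matrix with a left inverse $G_i$. With additional variables $x\in\R^\eta$ and $t\in\R$, minimize $-t$ subject to
\begin{gather*}
x^i=t\,\mathbf e_1^i+\phi^i(G_iy^{I_i})\quad(i\le\eta),\\
y=Vx,\qquad t\le\Delta/2 .
\end{gather*}
Every other constraint of the pattern has $g^i=0$ and sets a further variable to zero. We will construct $\phi\in C^2(\R^\eta,\R^\eta)$, supported in $\{\nr x_2\le\Delta\}$, with
\begin{equation}
\label{eq:phi}
\phi(0)=0,\qquad\phi'(0)=0,\qquad\nr{\phi''}_2\le1 .
\end{equation}
Then $E=C$, and $L$ depends only on the pattern.

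In \eqref{eq:plp}, for any radius, the equations determine all variables as linear functions of $(t,q)$. The value $t=0$ is feasible if $\nr q$ is at most a fixed multiple of the radius. The optimal $t$ is a minimum of finitely many affine functions of $q$, with slopes determined by $V$. This verifies Assumption~\ref{as:sr}. Put $a_0:=\Delta\mathbf e_1/2$. If $x^*=a_0+\phi(x^*)$ and $\nr{x^*}_2\le\Delta$, then $(y,x,t)=(Vx^*,x^*,\Delta/2)$ gives a point of $\F\cap W$ with the largest possible $t$. It is a fixed point of $\Phi$, and hence equals $w^*$.

\emph{The scales.} Distances in $\R^\eta$ are Euclidean. Comparing the volumes of slabs and balls, we find $\theta\in(0,1]$, depending only on $\eta$, such that every ball of radius $\mu$ contains a point at distance at least $2\theta\mu$ from any $\eta+1$ given hyperplanes. For a constant $\alpha\le\theta/2$ to be fixed below, put
\[
\mu_l:=\Delta/4\ \ (l\le0),\qquad\mu_l:=\alpha2^{-l}\mu_{l-1}\mu_{l-1-\eta}\ \ (l\ge1).
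\]
Then $\sum_{j>l}\mu_j\le\theta\mu_l$ for $l\ge0$.

\emph{The construction.} We define functions $\phi_l$ with the stated support and \eqref{eq:phi}, and points $a_l$ with $a_l=a_0+\phi_l(a_l)$. Start with $\phi_0=0$ and the hyperplanes $\mathcal H_{0,i}:=\{x^1=0\}$, which have distance $2\mu_0$ from $a_0$.

In step $l\ge1$, run the method on $\phi_{l-1}$ for $l-1$ evaluations. This determines its output $w_l$, with $x$-part $\tilde x_l$. It also determines the points $x_{l,i}$ at which evaluation $l$ requests the entries $\phi^i$. Choose a hyperplane $\mathcal H_{l,i}$ through the at most $\eta$ points $x_{j,i}$ with $\max\{0,l-\eta\}<j\le l$. Then choose $a_l$ within $\mu_l$ of $a_{l-1}$ and at distance at least $2\theta\mu_l$ from $\tilde x_l$ and from all $\mathcal H_{l,i}$. The bound on the tail sums implies
\begin{equation}
\label{eq:away}
\operatorname{dist}(a_l,\mathcal H_{j,i})\ge\theta\mu_j\qquad(0\le j\le l).
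\end{equation}
Let $\ell^i$ be the affine function that vanishes on $\mathcal H_{l-1,i}$ and equals one at $a_l$. By \eqref{eq:away}, its slope is at most $1/(\theta\mu_{l-1})$. With a fixed smooth function $\chi$, supported in the unit ball and satisfying $\chi(0)=1$, set
\[
\phi_l^i(x):=\phi_{l-1}^i(x)+\lambda^i\,\ell^i(x)\,\chi\Big(\frac{x-a_l}{\theta\mu_{l-1-\eta}}\Big),
\]
where $\lambda:=a_l-a_0-\phi_{l-1}(a_l)$. Then $a_l=a_0+\phi_l(a_l)$.

The added term vanishes at all $x_{j,i}$ with $j<l$. For $j\ge l-\eta$, the factor $\ell^i$ vanishes, and for earlier $j$ the cutoff vanishes by \eqref{eq:away}. Since $0\in\mathcal H_{0,i}$, the term also vanishes at the origin with its derivatives. Its support lies within $\Delta/2+2\theta\mu_0\le\Delta$ of the origin.

The function $\phi_{l-1}$ is $\Delta$-Lipschitz and $a_{l-1}=a_0+\phi_{l-1}(a_{l-1})$, so $\nr\lambda_2\le2\mu_l$. On the support of the cutoff, $|\ell^i|\le2\mu_{l-1-\eta}/\mu_{l-1}$. The product rule gives
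\[
\nr{\phi_l''-\phi_{l-1}''}_2\le\frac{C_\eta\,\mu_l}{\mu_{l-1}\mu_{l-1-\eta}}=C_\eta\alpha2^{-l},
\]
with $C_\eta$ depending only on $\eta$. Taking $\alpha\le1/C_\eta$ preserves \eqref{eq:phi} and makes $\phi_l$ converge in $C^2$ to a function $\phi$.

\emph{The error.} No answer is changed at a later step, so the method produces the same points on $\phi$ as in the construction. The limit $x^*:=\lim a_l$ solves $x^*=a_0+\phi(x^*)$, with $\nr{x^*}_2\le\Delta$ and $\nr{\tilde x_l-x^*}_2\ge\theta\mu_l$. The numbers $\omega_l:=\alpha2^{-l-\eta-2}\mu_l$ satisfy $\omega_l=\omega_{l-1}\omega_{l-1-\eta}$ for $l\ge1$, and $\omega_l\ge\alpha2^{-\eta-4}\Delta$ for $-\eta\le l\le0$. Thus $\mu_l\ge\omega_l\ge(\alpha2^{-\eta-4}\Delta)^{p_l(\eta)}$, and $\kappa:=\theta\alpha2^{-\eta-4}/\sqrt\eta$ has the required property.
\end{proof}

\begin{theorem}[Optimal order of a pattern]
\label{th:pattern}
Every pattern satisfies
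\[
\max_{m\ge1}\,(m+1)^{1/(2\eta+2m+1)}\le\tau^*\le\tau_\eta ,
\]
and consequently
\begin{equation}
\label{eq:index}
\frac{\log(\eta+1)}{4\eta+1}\le\log\tau^*\le\frac{\log(\eta+1)}{\eta}.
\end{equation}
If $\eta=\nu$, then $\tau^*=\tau_\nu$, and Algorithm~\ref{alg:main} with $d=\nu$ attains the best possible exponent of $\Delta$ after every number of evaluations.
\end{theorem}
\begin{proof}
At most $\eta$ constraints have more than $\eta$ nonlinear variables, since otherwise the index would be larger. Theorem~\ref{th:dense} with $d=\eta$ and $r\le\eta$ gives the lower bound. For $\tau>\tau_\eta$, we have $p_l(\eta)/\tau^l\to0$, so Lemma~\ref{lem:lower} excludes order $\tau$.

Taking $m=\eta$ gives the left side of \eqref{eq:index}. For $t=(\eta+1)^{1/\eta}$, we have $t^\eta(t-1)\ge(\eta+1)\log(\eta+1)/\eta\ge1$. Hence $\tau_\eta\le t$, which gives the right side. If $\eta=\nu$, Theorem~\ref{th:main}(b) with fixed $\Lambda$ and Lemma~\ref{lem:lower} have the same exponent $p_l(\nu)$.
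\end{proof}

\begin{remark}
A family of patterns has optimal orders bounded away from one if and only if its indices are bounded. For large $\eta$, the choice $m=\lceil\eta/\log\eta\rceil$ reduces the ratio of the two bounds on $\log\tau^*$ to $2+o(1)$.
\end{remark}

\section{Examples}
\label{sec:example}
The first example separates Algorithm~\ref{alg:main} from AA($d$)-FSLP itself. The second applies the results to time-optimal motion planning.

\subsection{A Chain of Constraints}
For $w=y=(y^0,\dots,y^N)$ and $\hat w=0$, consider
\[
\min\ -y^0\quad\mathrm{s.t.}\quad y^k-y^0y^{k-1}=0,\quad k=1,\dots,N.
\]
Here $S(q)=(\Delta,-q)$, and entry $k$ of $w^*$ is $\Delta^{k+1}$. Since $\Phi(y)^k=y^0y^{k-1}$ for $k\ge1$, each application of $\Phi$ reaches at most one further entry. Affine combinations and clipping preserve zero entries. By induction, the iterates of AA($d$)-FSLP have $w_l^k=0$ for $k\ge l$. For \emph{every} memory and \emph{every} choice of weights, therefore,
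\[
\nr{w_l-w^*}\ge\Delta^{l+1}\qquad(l\le N).
\]
Thus \eqref{eq:main} cannot be obtained by a sharper analysis of the original update.

For Algorithm~\ref{alg:main}, use the groups $\{y^0\}$ and $\{y^1,\dots,y^N\}$. Then $d=K=L=2$ and $L_1=L_2=\beta=1$, and we may take $\bar\Delta=1/2$. Theorem~\ref{th:main}(b) applies with $\Lambda=40$ for every $N$, and the exponent of $\Delta$ is $p_l(2)\ge1.46^l$.

\subsection{SCARA Robot Motion Planning Problem}
In the problem of \cite{Kiessling2022b}, each shooting constraint depends nonlinearly on four states, two controls and the final time. The velocity constraint involves the four states. The nonlinear part of the collision constraint involves two joint angles and, if these are optimized, the two entries of the normal of a separating hyperplane. With $N\ge2$ shooting intervals, this pattern has $\eta=\nu=7$.

Form one group for each state and control component across all stages, and one for the final time. The two normal entries can join the two control groups. This gives $d=K=7$ for every $N$. Algorithm~\ref{alg:main} has order at least $\tau_7\approx1.232$, and no deterministic method can guarantee more for this pattern. For comparison, Shamanskii's method with sparse finite differences guarantees $\max_m(m+1)^{1/(m+7)}\approx1.161$. The order $\tau_{n_y}$ of the dense secant method is below $1.03$ already for $N=20$.

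If the hyperplanes are optimized, they do not enter the objective. An LP solution at which the collision constraints of one stage hold strictly is then not unique. Theorem~\ref{th:old} does not cover this situation, whereas Theorem~\ref{th:main}(a) does not require uniqueness.

\section{Conclusion}
\label{sec:conclusion}
This paper replaced the linear convergence theorem for Anderson accelerated feasibility iterations by a superlinear one that needs neither strong regularity nor a hypothesis on the weights. Each iteration still consists of one LP and one constraint evaluation, and the order depends only on the number of variables per constraint. Under strong regularity, a single combinatorial index was shown to govern the optimal order for all sparsity patterns. The admissible radii are conservative, and no numerical performance is claimed. The exact order for $\eta<\nu$, and the treatment of dense constraints under the error bound alone, remain open.

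\end{document}
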